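# A SHORT PROOF OF THE ORACLE INEQUALITY FOR SPLINE HAZARD RATE ESTIMATION FROM CENSORED AND NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte, Mabon and Samson gave an oracle inequality for a penalized spline estimator of the hazard rate when lifetimes are right censored and observed with additive noise. We give a short proof of it, with the same penalty and the same collection of models. The quadratic part of the contrast is controlled by a single integral of the empirical characteristic function. The linear part is controlled by an elementary bound on sums of random vectors, which is proved in full. Talagrand's inequality and truncation are not used, and one moment of the observations is enough instead of ten. We also identify the normalization needed in the eigenvalue threshold of the estimator.

**Keywords.** Hazard rate; Censoring; Deconvolution; Model selection; Oracle inequality; B-spline.

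**AMS Subject Classification 2020:** Primary 62G05; secondary 62N01.

## 1. Introduction

Let $(Y_j,\delta_j)_{1\le j\le n}$ be independent copies of

$$Y=(X\wedge C)+\varepsilon,\qquad \delta=\mathbb 1_{X\le C}.\tag{1}$$

The lifetime $X\ge0$, the censoring time $C\ge0$ and the noise $\varepsilon$ are independent, and $\varepsilon$ has a known density $f_\varepsilon$. The function to be estimated is the hazard rate $h_X$ of $X$.

Our purpose is to give a simpler proof of Theorem 3.2 of Comte et al. (2016). That theorem says that a penalized spline estimator of $h_X$ attains the best bias-variance trade-off in its collection, up to a constant factor and a remainder of order $1/n$. All numbering and comments below refer to the version dated March 15, 2016.

For noiseless data, regression contrasts for hazard rates were studied by Comte et al. (2011) and Plancade (2011), in the model selection framework of Birgé and Massart (1997). For noisy data, Lacour (2008) analysed a contrast of this kind in a hidden Markov model. Model (1) was first treated with a quotient estimator by Comte et al. (2015).

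The only earlier proof of the theorem that we know is the original one. It applies Talagrand's inequality to two empirical processes. For the second process, the observations are truncated, a tenth moment controls the discarded part, and the three parameters of Talagrand's inequality are computed over several frequency ranges. A further deviation bound, for the empirical Gram matrix, is left to the method of Lacour (2008).

We keep the usual expansion of the contrast and the variance computation for its linear part. The rest is replaced by two arguments.

- The second process and the Gram matrix are governed by the same operator norm. This norm is bounded pathwise by one scalar integral. Its square has order $D^{2\alpha}/n$ in every $\mathbb L^p$, where $D$ is the resolution and $\alpha$ the smoothness of the noise. The penalty is larger by a factor $D$, so one moment bound settles both questions.
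- The supremum of the first process is the Euclidean norm of a sum of independent vectors. We bound it by adding one vector at a time and using the concavity of the square root.

The second argument builds on known ideas. Iterating an exponential potential is the method of Pinelis (1994). Pathwise reductions of a norm to scalar martingale increments appear in Rakhlin and Sridharan (2015) and Cutkosky and Mehta (2021); see Janz (2026) for recent bounds involving both the trace and the norm of the covariance. We claim no novelty for the resulting inequality, Lemma 4.4. Beyond elementary analysis, the proof of the theorem quotes only the stability of B-splines (5) and the scalar Marcinkiewicz–Zygmund inequality (16).

One point of the original statement needs care. Its eigenvalue threshold is printed in a basis that is not orthonormal, and for some parameter values this makes the estimator inconsistent. We prove the theorem for the threshold taken relative to the $\mathbb L^2$ norm, with no further condition. We also prove it for the printed threshold under condition (8), which is sharp apart from the case of equality.

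Section 2 recalls the estimator. Section 3 states the result and compares it with the original. Section 4 contains the proofs.

## 2. Estimation procedure

### 2.1. Notation and assumptions

We write $g^*(u)=\int e^{iux}g(x)\,dx$ for the Fourier transform, $\star$ for convolution and $|\cdot|$ for a Euclidean norm. The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(A)$, where $A=[0,1]$, are $\|\cdot\|$ and $\|\cdot\|_A$. A variable $U$ has survival function $S_U(x)=\mathbb P(U\ge x)$ and, when it exists, density $f_U$. Thus $h_X=f_X/S_X$. Put

$$S=S_{X\wedge C}=S_XS_C,\qquad h=h_X\mathbb 1_A,\qquad \langle s,t\rangle_S=\int_A s\,t\,S .$$

**Assumption (A1).** $\mathbb E[X\wedge C]<\infty$ and $\mathbb E|Y|<\infty$.

**Assumption (A2).** $S\ge S_0>0$ on $A$, and $\|h_X\|_A<\infty$.

**Assumption (A3).** There are $\alpha>1/2$ and $\mathfrak c_\varepsilon,\mathfrak C_\varepsilon>0$ such that, for all $u$,

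$$\mathfrak c_\varepsilon(1+u^2)^{\alpha/2}\le|f_\varepsilon^*(u)|^{-1}\le\mathfrak C_\varepsilon(1+u^2)^{\alpha/2}.$$

These follow from the hypotheses of Comte et al. (2016), (A3) being their ordinary smoothness condition. Since $\alpha>1/2$, Plancherel's formula and Young's inequality give

$$\|f_Y\|\le\|f_\varepsilon\|<\infty.\tag{2}$$

### 2.2. The contrast

Set

$$\widehat S^*(u)=\frac1{iun}\sum_{j=1}^n\Big(\frac{e^{iuY_j}}{f_\varepsilon^*(u)}-1\Big),\qquad Qt(y)=\frac1{2\pi}\int e^{iuy}\frac{t^*(-u)}{f_\varepsilon^*(u)}\,du,$$

and define a symmetric bilinear form and a linear form by

$$\Psi_n(s,t)=\frac1{2\pi}\int(st)^*(-u)\,\widehat S^*(u)\,du,\qquad \ell_n(t)=\frac1n\sum_{j=1}^n\delta_j\,Qt(Y_j).\tag{3}$$

For real $s,t$, the quantities $Qt$, $\Psi_n(s,t)$ and $\ell_n(t)$ are real, by Hermitian symmetry. The contrast of Comte et al. (2016) is

$$\gamma_n(t)=\Psi_n(t,t)-2\ell_n(t).\tag{4}$$

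### 2.3. The spline spaces

Fix an integer $r>\alpha+1$. Let $N_r$ be the convolution of $r$ copies of $\mathbb 1_{[0,1]}$, so that $|N_r^*(v)|=|\sin(v/2)/(v/2)|^r$. For $m\ge1$, put $D_m=2^m$ and let $\mathcal S_m$ be the real span of

$$\varphi_{m,k}(x)=D_m^{1/2}N_r(D_mx-k),\qquad 0\le k\le D_m-r .$$

These are the dyadic B-splines supported in $A$; if $D_m<r$, then $\mathcal S_m=\{0\}$. The spaces increase with $m$, because $N_r(x)=2^{1-r}\sum_{k=0}^r\binom rkN_r(2x-k)$. The basis is stable (DeVore and Lorentz, 1993, Chapter 5): for a constant $\Phi_0\ge1$ depending only on $r$,

$$\Phi_0^{-2}|a|^2\le\Big\|\sum_ka_k\varphi_{m,k}\Big\|^2\le\Phi_0^2|a|^2.\tag{5}$$

Let $\mathcal B_m=\{t\in\mathcal S_m:\|t\|\le1\}$, and let $h_m$ be the orthogonal projection of $h$ on $\mathcal S_m$. We check in Section 4.1 that, for $s,t\in\mathcal S_m$, the integrals above converge absolutely and

$$\mathbb E\Psi_n(s,t)=\langle s,t\rangle_S,\qquad \mathbb E\ell_n(t)=\langle h,t\rangle_S.\tag{6}$$

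The errors of the two forms are measured by

$$\rho_m=\sup_{s,t\in\mathcal B_m}|\Psi_n(s,t)-\langle s,t\rangle_S|,\qquad Z_m=\sup_{t\in\mathcal B_m}|\ell_n(t)-\langle h,t\rangle_S|.$$

### 2.4. The minimizer of $\gamma_n$

The form $\Psi_n$ need not be positive. One therefore sets

$$\hat h_m=\arg\min_{t\in\mathcal S_m}\gamma_n(t)\ \text{ on }\Gamma_m,\qquad \hat h_m=0\ \text{ on }\Gamma_m^c,$$

where $\Gamma_m$ is the event that all eigenvalues of the quadratic part are at least $2S_0/3$. We use only the following property: for some $\eta\in(0,S_0/2]$ independent of $m$ and $n$,

$$\{\rho_m\le\eta\}\subset\Gamma_m\subset\{\Psi_n(t,t)\ge\eta\|t\|^2\text{ for all }t\in\mathcal S_m\}.\tag{7}$$

The original proof relies on this property too: the inclusion $\Delta_m\subset\Gamma_m$ asserted in its Section 5.2 implies the first inclusion in (7). The eigenvalues can be normalized in two ways.

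**(a) Relative to the $\mathbb L^2$ norm.** Here $\Gamma_m=\{\Psi_n(t,t)\ge\frac23S_0\|t\|^2\text{ for all }t\in\mathcal S_m\}$. By (A2), property (7) holds with $\eta=S_0/3$.

**(b) As printed in Comte et al. (2016).** Here the eigenvalues are those of $\mathbf G_m=(2\pi\Psi_n(\varphi_{m,j},\varphi_{m,k}))_{j,k}$. Let $\mu_r\ge\Phi_0^{-2}$ be the infimum of $\|\sum_ka_kN_r(\cdot-k)\|^2$ over finitely supported sequences with $|a|=1$. Then (7) holds for small $\eta$ provided that

$$S_0<3\pi\mu_r\,S(1).\tag{8}$$

Indeed, let $t=\sum_ka_k\varphi_{m,k}$. If $\rho_m\le\eta$, then $a^\top\mathbf G_ma\ge2\pi(S(1)-\eta)\mu_r|a|^2$, which is at least $\frac23S_0|a|^2$ for small $\eta$. On $\Gamma_m$, (5) gives $\Psi_n(t,t)\ge S_0\|t\|^2/(3\pi\Phi_0^2)$.

Since $S_0$ is only a lower bound for $S$, condition (8) can always be met by replacing $S_0$ with $\Phi_0^{-2}S_0$.

## 3. Risk bound and model selection

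### 3.1. The variance constant

The size of the penalty is governed by

$$V_*=\sup_{m\ge1}\ D_m^{-(2\alpha+1)}\ \mathbb E\Big[\delta\sup_{t\in\mathcal B_m}(Qt)^2(Y)\Big].$$

**Proposition 3.1.** *Under (A3) and for $r>\alpha+1$, we have $V_*\le V_0$, where $V_0<\infty$ depends only on $r,\alpha,\mathfrak C_\varepsilon$. Moreover,*

$$V_*\le V_1:=\frac{\Phi_0^2\,\mathfrak C_\varepsilon^2\,\|S_Cf_X\|_\infty}{2\pi}\int|N_r^*(v)|^2(1+v^2)^\alpha\,dv .$$

### 3.2. Model selection

Let $\mathcal M_n=\{m\ge1:D_m^{2\alpha+1}\le n\}$, assumed nonempty, and let $m_n$ be its largest element. For constants $V,\kappa>0$, define $\tilde h=\hat h_{\widehat m}$, where

$$\widehat m\in\arg\min_{m\in\mathcal M_n}\{\gamma_n(\hat h_m)+\mathrm{pen}(m)\},\qquad \mathrm{pen}(m)=\kappa V\frac{D_m^{2\alpha+1}}n.\tag{9}$$

**Theorem 3.2.** *Assume (A1)–(A3) and $r>\alpha+1$, and let the events $\Gamma_m$ satisfy (7). If $V\ge V_*$ and $\kappa\ge\kappa_0:=60/S_0$, then*

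$$\mathbb E\|h_X-\tilde h\|_A^2\le\frac{49}{S_0^2}\inf_{m\in\mathcal M_n}\big\{\|h_X-h_m\|_A^2+\mathrm{pen}(m)\big\}+\frac{\mathfrak C_3}n.\tag{10}$$

*The constant $\mathfrak C_3$ depends only on $\|h_X\|_A$, $\mathbb E|Y|$, $V$, $\eta$, $r$ and the constants in (A3).*

**Comparison with the original statement.** The penalty constant $\mathfrak C_2$ of Comte et al. (2016, equation (13)) equals $V_1$ plus nonnegative terms. Their Theorem 3.2 is therefore the case $V=\mathfrak C_2$. (If $\mathfrak C_2=\infty$, there is nothing to prove. If $\mathfrak C_2=0$, then $\delta=0$ almost surely and $\tilde h=h=0$.) Their notation for $\mathfrak C_3$ displays only $\|h_X\|_A$, but the constant produced by their proof also involves the other fixed quantities, including $\mathbb E|Y|^{10}$. The factor $\log n$ that appears in their Proposition 5.4 does not arise here.

One may also take $V=V_0$. Then no boundedness of $f_Y$, $S_Cf_X$ or $h_X$ is needed, and $S_0$ is the only unknown quantity in the penalty. In particular, $\mathfrak C_2$ can be replaced by any positive constant if $\kappa_0$ is rescaled.

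**Comment about condition (8).** Parseval's formula gives $\mu_r=\min_v\sum_kN_{2r}(r+k)\cos(kv)$, whence $\mu_2=1/3$, $\mu_3=2/15$ and $\mu_4=17/315$. So (8) is automatic for $r\le3$, while the reverse inequality holds for $r=4$ and $S_0=S(1)$. Section 4.4 shows that, under the strict reverse inequality, (10) is false in general for normalization (b). That section is not used in the proof of the theorem.

## 4. Proofs

We write $x\lesssim y$ when $x\le cy$, with $c$ depending only on the quantities allowed for $\mathfrak C_3$ and on the order of the moment considered. In particular, $c$ never depends on $m$, $n$ or $\kappa$. When $m$ is fixed, we write $D=D_m$.

### 4.1. Fourier bounds for splines

The last bound below extends to all pairs of splines an estimate for basis functions that Comte et al. (2016) take from Lacour (2008).

**Lemma 4.1.** *For $s,t\in\mathcal B_m$, with constants depending only on $r,\alpha,\mathfrak C_\varepsilon$,*

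$$\|Qt\|_\infty\lesssim D^{\alpha+1/2},\qquad\|Qt\|\lesssim D^\alpha,\qquad|(st)^*(u)|\lesssim(1+|u|/D)^{1-r}.$$

*Proof.* Write $t=\sum_ka_k\varphi_{m,k}$ and $P(v)=\sum_ka_ke^{ikv}$. Then

$$|t^*(Dv)|=D^{-1/2}|N_r^*(v)P(v)|\lesssim D^{-1/2}(1+|v|)^{-r}|P(v)|.$$

The integral of $|P|^2$ over a period is $2\pi|a|^2\le2\pi\Phi_0^2$, so that of $|P|$ is at most $2\pi\Phi_0$. Put $w(u)=1+|u|/D$. For $q\in\{1,2\}$ and $q(r-\beta)>1$, summing over periods gives

$$\int|w^\beta t^*|^q\lesssim D^{1-q/2}\sum_{l\in\mathbb Z}(1+|l|)^{-q(r-\beta)}\lesssim D^{1-q/2}.\tag{11}$$

Since $1/|f_\varepsilon^*|\le\mathfrak C_\varepsilon D^\alpha w^\alpha$, the first bound follows from (11) with $(q,\beta)=(1,\alpha)$. The second follows from $(q,\beta)=(2,\alpha)$ and Plancherel's formula.

For the third, use $2\pi(st)^*=s^*\star t^*$ and $w(u)\le w(v)w(u-v)$. The Cauchy–Schwarz inequality and (11) with $(q,\beta)=(2,r-1)$ give

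$$2\pi\,w(u)^{r-1}|(st)^*(u)|\le\|w^{r-1}s^*\|\,\|w^{r-1}t^*\|\lesssim1.\qquad\square$$

We can now check (6). By (A1), $\mathbb E|\varepsilon|<\infty$, and

$$|e^{iuY}-f_\varepsilon^*(u)|\le\min\{2,\ |u|(|Y|+\mathbb E|\varepsilon|)\}.$$

Hence the integrand of $\Psi_n(s,t)$ is bounded by an integrable random variable times $(1+|u|)^{\alpha-r}$. Also $t^*(-u)/f_\varepsilon^*(u)$ is integrable, by (11). Fubini's theorem therefore applies to both forms. Now

$$\mathbb E\widehat S^*(u)=\mathbb E\int_0^{X\wedge C}e^{iux}\,dx=(S\mathbb 1_{\mathbb R_+})^*(u),\qquad\mathbb E[\delta e^{iuY}]=(S_Cf_X)^*(u)\,f_\varepsilon^*(u).$$

Parseval's formula yields (6), since $S_Cf_X=hS$ on $A$.

### 4.2. Proof of Proposition 3.1

The first assertion is immediate from the bound on $\|Qt\|_\infty$. The second is the variance computation of Comte et al. (2016), which we repeat. By (5) and the Cauchy–Schwarz inequality,

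$$\sup_{t\in\mathcal B_m}(Qt)^2\le\Phi_0^2\sum_k(Q\varphi_{m,k})^2,$$

and the sum has at most $D$ terms. The measure $\mathbb P(\delta=1,\,Y\in dy)$ has density $(S_Cf_X)\star f_\varepsilon\le\|S_Cf_X\|_\infty$. It remains to note that

$$\|Q\varphi_{m,k}\|^2=\frac1{2\pi}\int\frac{|N_r^*(v)|^2}{|f_\varepsilon^*(Dv)|^2}\,dv\le\frac{\mathfrak C_\varepsilon^2D^{2\alpha}}{2\pi}\int|N_r^*(v)|^2(1+v^2)^\alpha\,dv.\qquad\square$$

### 4.3. Proof of Theorem 3.2

Put $v_m=VD_m^{2\alpha+1}/n$. We use two estimates, proved in Sections 4.3.1 and 4.3.2 under the assumptions of the theorem. Neither involves the events $\Gamma_m$.

**Proposition 4.2.** *For every real $p\ge2$ and every $m$, $\ (\mathbb E\rho_m^p)^{1/p}\lesssim D_m^\alpha/\sqrt n$.*

**Proposition 4.3.** $\ \sum_{m\in\mathcal M_n}\mathbb E(Z_m^2-4v_m)_+\lesssim1/n$.

Take $q=4\alpha+2$. For $x\ge0$ and $v>0$ we have $(x-v)_+\le v(x/v)^q$. Proposition 4.2 with $p=2q$ thus gives

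$$\mathbb E(\|h\|^2\rho_m^2-v_m)_+\lesssim v_mD_m^{-q}\lesssim D_m^{-(2\alpha+1)}/n .$$

This is summable in $m$. Together with Proposition 4.3, it shows that

$$R:=\sum_{m\in\mathcal M_n}\big[(Z_m^2-4v_m)_++(\|h\|^2\rho_m^2-v_m)_+\big]\quad\text{satisfies}\quad\mathbb ER\lesssim1/n.\tag{12}$$

Let $\Omega=\{\rho_{m_n}\le\eta\}$. The same moment bound and Markov's inequality give

$$\mathbb P(\Omega^c)\lesssim(D_{m_n}^{2\alpha}/n)^q\le n^{-q/(2\alpha+1)}=n^{-2}.\tag{13}$$

• *Risk on $\Omega$.* The spaces are nested, so on $\Omega$ every $\Gamma_m$ with $m\in\mathcal M_n$ occurs, and $\Psi_n(t,t)\ge\frac12S_0\|t\|^2$ on $\mathcal S_{m_n}$. Fix $m\in\mathcal M_n$ and put

$$b=\|h-h_m\|,\qquad k=\max(m,\widehat m),\qquad g=\tilde h-h_m\in\mathcal S_k .$$

By (9) and the inequality $\gamma_n(\hat h_m)\le\gamma_n(h_m)$,

$$\Psi_n(g,g)+2\big[\Psi_n(h_m,g)-\ell_n(g)\big]=\gamma_n(\tilde h)-\gamma_n(h_m)\le\mathrm{pen}(m)-\mathrm{pen}(\widehat m).$$

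The right side is at most $2\,\mathrm{pen}(m)-\mathrm{pen}(k)$. The bracket differs from $\langle h_m-h,g\rangle_S$ by at most $(\|h\|\rho_k+Z_k)\|g\|$. Since $S\le1$, its modulus is at most $B\|g\|$, where $B=b+\|h\|\rho_k+Z_k$. Using $2B\|g\|\le\frac14S_0\|g\|^2+4B^2/S_0$, we obtain

$$\begin{aligned}\frac{S_0}4\|g\|^2&\le\frac{12}{S_0}\big(b^2+\|h\|^2\rho_k^2+Z_k^2\big)-\mathrm{pen}(k)+2\,\mathrm{pen}(m)\\&\le\frac{12}{S_0}(b^2+R)+2\,\mathrm{pen}(m),\end{aligned}$$

because $\mathrm{pen}(k)\ge(12/S_0)\cdot5v_k$. By orthogonality, on $\Omega$,

$$\|h-\tilde h\|^2=b^2+\|g\|^2\le\Big(1+\frac{48}{S_0^2}\Big)b^2+\frac8{S_0}\mathrm{pen}(m)+\frac{48}{S_0^2}R.\tag{14}$$

• *Risk on $\Omega^c$.* Let $m\in\mathcal M_n$. On $\Gamma_m$, property (7), the normal equation for $\hat h_m$ and Lemma 4.1 give

$$\eta\|\hat h_m\|^2\le\Psi_n(\hat h_m,\hat h_m)=\ell_n(\hat h_m)\le\|Q\hat h_m\|_\infty\lesssim\sqrt n\,\|\hat h_m\|.$$

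Off $\Gamma_m$, we have $\hat h_m=0$. So $\|\tilde h\|^2\lesssim n$ always, and (13) gives $\mathbb E[\|h-\tilde h\|^2\mathbb 1_{\Omega^c}]\lesssim1/n$.

Combining this with (12) and (14), and using $2\eta\le S_0\le1$, proves (10). $\square$

#### 4.3.1. Proof of Proposition 4.2

Let $d_n(u)=n^{-1}\sum_j(e^{iuY_j}-\mathbb Ee^{iuY})$. Then $\widehat S^*(u)-\mathbb E\widehat S^*(u)=d_n(u)/(iuf_\varepsilon^*(u))$. The third bound of Lemma 4.1 is uniform in $s,t\in\mathcal B_m$, so (6) gives

$$\rho_m\lesssim\int(1+|u|/D)^{1-r}\,(1+|u|)^\alpha\,\frac{|d_n(u)|}{|u|}\,du.\tag{15}$$

We use the Marcinkiewicz–Zygmund inequality in the following form (Gut, 2013, Chapter 3, Section 8). For $p\ge2$ and i.i.d. complex variables $\zeta_j\in\mathbb L^p$,

$$\mathbb E\Big|\frac1n\sum_{j=1}^n(\zeta_j-\mathbb E\zeta_j)\Big|^p\le c_p\,n^{-p/2}\,\mathbb E|\zeta_1|^p,\tag{16}$$

where $c_p$ depends only on $p$. Take $\zeta_j=e^{iuY_j}-1$, for which $\mathbb E|\zeta_1|^p\le2^p\min(1,|u|\,\mathbb E|Y|)$. This gives

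$$(\mathbb E|d_n(u)|^p)^{1/p}\lesssim n^{-1/2}\min(1,|u|^{1/p}).$$

Minkowski's integral inequality, applied to (15), now yields

$$\begin{aligned}\sqrt n\,(\mathbb E\rho_m^p)^{1/p}&\lesssim\int_0^1u^{1/p-1}\,du+\int_0^\infty(1+u/D)^{1-r}u^{\alpha-1}\,du\\&=p+D^\alpha\int_0^\infty(1+v)^{1-r}v^{\alpha-1}\,dv .\end{aligned}$$

The last integral is finite because $0<\alpha<r-1$. $\square$

#### 4.3.2. Proof of Proposition 4.3

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Euclidean space, and let $W=n^{-1/2}\sum_j\xi_j$. Suppose that, for some $\lambda>0$,*

$$\mathbb E|\xi_1|^2\le1,\qquad\lambda|\xi_1|\le\sqrt n\ \text{ a.s.},\qquad\lambda^2\sup_{|\theta|\le1}\mathbb E\langle\theta,\xi_1\rangle^2\le1 .$$

*Then $\mathbb E(|W|^2-4)_+\le50\,e^{-\lambda/2}$.*

*Proof.* Since $\mathbb E|W|^2\le1$, we may assume $\lambda\ge1$. Let $F(x)=\sqrt{1+|x|^2}$. Fix $x$ and put $\theta=x/F(x)$, so that $|\theta|\le1$. Put $z=\xi_1/\sqrt n$. By concavity of the square root and $F\ge1$,

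$$\lambda\big(F(x+z)-F(x)\big)\le\lambda\,\frac{2\langle x,z\rangle+|z|^2}{2F(x)}\le\lambda\langle\theta,z\rangle+\frac\lambda2|z|^2=:T .$$

As $|z|\le\lambda|z|\le1$, we have

$$T\le\frac32,\qquad\mathbb ET\le\frac\lambda{2n},\qquad\mathbb ET^2\le2\lambda^2\,\mathbb E\langle\theta,z\rangle^2+\frac12\mathbb E|z|^2\le\frac5{2n}.$$

Since $e^y\le1+y+y^2$ for $y\le3/2$, it follows that, for every $x$,

$$\mathbb E\,e^{\lambda F(x+z)}\le e^{\lambda F(x)}\,e^{(\lambda+5)/(2n)} .$$

Apply this to each summand of $W$ in turn, conditionally on the preceding ones. As $F(0)=1$,

$$\mathbb Ee^{\lambda|W|}\le\mathbb Ee^{\lambda F(W)}\le e^{(3\lambda+5)/2}.$$

Finally, $4y+y^2\le4e^{\lambda y}$ for $y\ge0$, so $(|W|^2-4)_+\le4e^{\lambda(|W|-2)}$. The expectation of the right side is at most $4e^{5/2}e^{-\lambda/2}\le50e^{-\lambda/2}$. $\square$

Fix $m\in\mathcal M_n$ and an orthonormal basis $(\psi_l)$ of $\mathcal S_m$. Put

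$$H(y)=(Q\psi_l(y))_l,\qquad\xi_j=\frac{\delta_jH(Y_j)-\mathbb E[\delta H(Y)]}{\sqrt{VD^{2\alpha+1}}}.$$

Then $Z_m^2=v_m|W|^2$ by (6), and $|H(y)|=\sup_{t\in\mathcal B_m}|Qt(y)|$. Hence $\mathbb E|\xi_1|^2\le V_*/V\le1$, and $|\xi_1|\lesssim1$ by Lemma 4.1.

For the third hypothesis we use the $\mathbb L^2$ norm of the density of the observations, as in Comte and Taupin (2007). Let $|\theta|\le1$ and $t=\sum_l\theta_l\psi_l$. By (2) and Lemma 4.1,

$$\mathbb E\langle\theta,\xi_1\rangle^2\le\frac{\int(Qt)^2f_Y}{VD^{2\alpha+1}}\le\frac{\|Qt\|_\infty\,\|Qt\|\,\|f_Y\|}{VD^{2\alpha+1}}\lesssim D^{-1/2}.$$

Since $D^{1/4}\le\sqrt n$, Lemma 4.4 applies with $\lambda=cD^{1/4}$, for a small $c>0$ independent of $m$ and $n$. Therefore

$$\sum_{m\in\mathcal M_n}\mathbb E(Z_m^2-4v_m)_+\le\frac{50V}n\sum_{m\ge1}D_m^{2\alpha+1}e^{-cD_m^{1/4}/2}\lesssim\frac1n.\qquad\square$$

### 4.4. About the printed threshold

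We justify the comment on condition (8). Use normalization (b) and suppose that $S_0>3\pi\mu_rS(1)$. Since $S$ is left continuous, there are $x_0\in(0,1)$ and a finitely supported sequence $a$ with $|a|=1$ such that

$$2\pi\mu\,S(x_0)<\tfrac23S_0,\qquad\text{where }\ \mu=\Big\|\sum_ka_kN_r(\cdot-k)\Big\|^2 .$$

For every $m$ larger than some $m_0$, a shift of $a$ is the coefficient vector of a spline $t\in\mathcal S_m$ supported in $[x_0,1]$, with $\|t\|^2=\mu$. For such $m\in\mathcal M_n$, the smallest eigenvalue of $\mathbf G_m$ is at most

$$2\pi\Psi_n(t,t)\le2\pi\mu\,\big(S(x_0)+\rho_{m_n}\big).$$

By Proposition 4.2, $\rho_{m_n}\to0$ in probability. So, with probability tending to one, $\hat h_m=0$ for all $m>m_0$ in $\mathcal M_n$. On that event $\tilde h\in\mathcal S_{m_0}$, whatever the penalty.

If $h\notin\mathcal S_{m_0}$, the risk therefore stays bounded away from zero. The right side of (10) tends to zero, because $\bigcup_m\mathcal S_m$ is dense in $\mathbb L^2(A)$. Exponential $X$ and $C$, Laplace noise, $r=4$ and $S_0=S(1)$ give an example: $h$ is then a nonzero constant on $A$, while every element of $\mathcal S_{m_0}$ is continuous and vanishes at $0$. $\square$

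## References

Birgé, L. and Massart, P. (1997). From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, pages 55–87. Springer.

Comte, F., Gaïffas, S., and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.*, 47:1171–1196.

Comte, F., Mabon, G., and Samson, A. (2016). Spline regression for hazard rate estimation when data are censored and measured with error. Preprint dated March 15, 2016, HAL hal-01300739.

Comte, F., Samson, A., and Stirnemann, J. J. (2015). Hazard estimation for censored data contaminated with additive measurement error: application to length of pregnancy. Preprint, HAL hal-01150296.

Comte, F. and Taupin, M.-L. (2007). Nonparametric estimation of the regression function in an errors-in-variables model. *Statist. Sinica*, 17:1065–1090. arXiv:math/0511111.

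Cutkosky, A. and Mehta, H. (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. In *Advances in Neural Information Processing Systems 34*. arXiv:2106.14343.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

Gut, A. (2013). *Probability: A Graduate Course*. Springer, second edition.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Lacour, C. (2008). Least squares type estimation of the transition density of a particular hidden Markov chain. *Electron. J. Stat.*, 2:1–39.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Plancade, S. (2011). Model selection for hazard rate estimation in presence of censoring. *Metrika*, 74:313–347.

Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.
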